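# Distribution-free oracle inequalities for cross-validated kNN conditional U-statistics with bounded kernels and independent or mixing functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional U-statistics estimate $r(\mathbf x)=\mathbb E[\varphi(Y_1,\dots,Y_m)\mid (X_1,\dots,X_m)=\mathbf x]$. Consistency uniformly in the number of neighbors shows that a data-driven $k$ in a prescribed range gives a consistent estimator, but not that the choice is good. We study this second question for the unweighted kNN estimator, a Hilbert-valued $\varphi$ bounded by one, and the integrated squared error. For i.i.d. observations, let leave-out cross-validation select $k\in\{m,\dots,n-m\}$ and one of $M$ semi-metrics. With probability at least $1-e^{-u}$, the $L_2$ error of the selected estimator exceeds that of the best candidate on the same sample by at most $C_m(\log(nM)+u)/\sqrt n$. No dimension, entropy, small-ball or smoothness condition is needed, and the order $n^{-1/2}$ cannot be improved. For absolutely regular observations we prove oracle inequalities for block cross-validation, with explicit additional remainders. Finally, an example with $m=2$ shows that the previously proposed criterion, which deletes a single tuple, can estimate the risk with the wrong sign.

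**Keywords:** conditional U-statistic; functional data; nearest neighbors; cross-validation; oracle inequality; absolute regularity

**Mathematics Subject Classification:** 60E15, 62G05, 62G08, 62G20, 62R10

## 1. Introduction and motivations

Stute [25] introduced conditional U-statistics as an extension of kernel regression to functions of several responses. Examples include conditional covariances, rank correlations and class probabilities in discrimination. When the covariate is a curve, it is natural to localize by nearest neighbors. The user must then choose a semi-metric and the number $k$ of neighbors.

Bouzebda and Nezzal [4] study these estimators for absolutely regular functional data. Continuing [10, 18], they give rates that hold uniformly over $k_{1,n}\le k\le k_{2,n}$, in order to justify data-driven choices. Such a bound combines the variance at $k_{1,n}$ with the bias at $k_{2,n}$, so it is the same for the best and the worst rule. In their Section 6 they note the absence of an optimality theory for the choice of $k$, and they propose a cross-validation criterion. A criterion for the conditional Kendall tau is examined numerically in [8].

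For ordinary regression, $m=1$, there is a long literature.

- Asymptotic optimality of cross-validation was proved for kernel estimators in [16] and, under small-ball conditions, for functional kernel estimators in [21].
- For nearest neighbors in Euclidean space, Li [19] proved asymptotic optimality for the error at the design points, under a growth condition on the smallest risk. Azadkia [1] obtained a remainder of order $\sqrt{\log n/n}$ for the mean squared error.
- The distribution-free inequality of [14, Chapter 8] has constants depending on the dimension, and its remainder grows like a power of the number of candidates.
- The inequalities of [26] hold in any space. They concern estimators trained on part of the sample, and their remainder is governed by the size of the validation set, so they do not cover leave-one-out.

For the deleted estimate of the error of a nearest neighbor classifier, second moment bounds are free of the dimension [23]. The exponential bounds of [6, 9] use the Euclidean fact that an observation is a neighbor of only $O(k)$ others. In a functional space one observation can be the nearest neighbor of all the others. The loss then need not concentrate around its mean, and even consistency depends on the space and the distribution [7, 15].

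### 1.1. Paper contribution

We show that, for independent data, cross-validation tracks the realized loss in every space. Up to logarithms, it does so as accurately as a fresh test sample of size $n$ (Theorem 3.1). The resulting oracle inequality has leading constant one. On the squared scale its remainder is of order $\log^2 n/n$, at the price of a factor $1+\delta$. To our knowledge this is new even for real-valued kNN regression in Euclidean space. Theorem 3.4 treats absolutely regular data, with a larger remainder. Proposition 3.6 shows that the criterion of [4] has to be modified.

Two arguments replace the Euclidean geometry. The first is a self-normalized inequality for quadratic forms. It needs a bound on the spectral radius of the smoothing matrix and none on its operator norm. The second uses the fact that a neighbor graph can be colored with $O(k)$ colors, however large its in-degrees are. The cost $\sqrt k$ of coloring is offset by the $k^{-1/2}$ fluctuations of a local average.

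Symmetrization with a ghost sample is classical, and colorings of dependency graphs were used for concentration in [17]. For dependent data we adapt the dyadic decomposition of [3, 12], replacing conditional expectations by random deletions of blocks.

### 1.2. Paper organization

Section 2 gives the framework and Section 3 the results. Applications and concluding remarks follow in Sections 4 and 5. The theorems are proved in Section 6 and the lemmas in Appendix A. Appendix B states the auxiliary results.

## 2. The functional framework

### 2.1. Generality on the model

The observations $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n]=\{1,\dots,n\}$, have a common law $P$. Let $\mu$ be the law of $X_i$ and $P_x$ the conditional law of $Y_i$ given $X_i=x$. Let $\varphi$ map $\mathcal Y^m$ into a real separable Hilbert space $\mathbb H$ with norm $|\cdot|$. The target is
$$r(\mathbf x)=\int\varphi(y_1,\dots,y_m)\,P_{x_1}(dy_1)\cdots P_{x_m}(dy_m).$$

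Let $\mathcal D$ be a fixed family of $M$ semi-metrics, and let $\theta=(d,k)$ with $d\in\mathcal D$ and $k\ge m$. For $D\subset[n]$ with $|D|\ge k$, the *list* $N(x;D)$ consists of the $k$ indices $j\in D$ with the smallest values of $d(x,X_j)$. Ties are broken by index. For lists $N=(N_1,\dots,N_m)$, put
$$T_\varphi(N)=\sum_{\substack{j_1\in N_1,\dots,j_m\in N_m\\ j_1,\dots,j_m\text{ distinct}}}\varphi(Y_{j_1},\dots,Y_{j_m}),$$
and let $T_1(N)$ be the number of terms. Define
$$\widehat r_{\theta,D}(\mathbf x)=\frac{T_\varphi(N)}{T_1(N)},\qquad N_b=N(x_b;D).$$
We write $\widehat r_\theta=\widehat r_{\theta,[n]}$. In the absence of ties, this is the estimator (2.1) of [4] with $K=\mathbb 1_{[0,1]}$. Its loss is the random variable
$$R(\theta)=\|\widehat r_\theta-r\|^2=\int|\widehat r_\theta-r|^2\,d\mu^{\otimes m}.$$

The criterion depends on a gap $g\ge0$. If $g=0$, put $V(i)=\{i\}$. If $g\ge1$, form the blocks $I_s=\{j\in[n]:\lceil j/g\rceil=s\}$, $s\in\mathbb Z$, and put
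$$V(i)=I_{s-1}\cup I_s\cup I_{s+1}\quad\text{for } i\in I_s.$$
Let $\mathcal I_g$ be the set of tuples $\mathbf i\in[n]^m$ with $i_a\notin V(i_b)$ for $a\ne b$. With $D(\mathbf i)=[n]\setminus\bigcup_aV(i_a)$, define
$$CV_g(\theta)=\frac1{|\mathcal I_g|}\sum_{\mathbf i\in\mathcal I_g}\big|\varphi(\mathbf Y_{\mathbf i})-\widehat r_{\theta,D(\mathbf i)}(\mathbf X_{\mathbf i})\big|^2 .\tag{2.1}$$
Let $CV_g^\circ$ be the same average with $r$ in place of the estimator. It does not depend on $\theta$.

For $m=1$, (2.1) is ordinary leave-one-out when $g=0$, and block cross-validation in the spirit of [5, 22] when $g\ge1$. The candidate sets are
$$\Theta_0=\mathcal D\times\{m,\dots,n-m\},\qquad \Theta_g=\mathcal D\times\{m,\dots,n-3mg\}\quad(g\ge1),$$
and $\widehat\theta_g$ denotes a minimizer of $CV_g$ over $\Theta_g$.

### 2.2. Conditions and comments

**(C.1)** $\mathcal X$ is a measurable space, $\mathcal Y$ is Polish, and every $d\in\mathcal D$ is jointly measurable.

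**(C.2)** $\varphi$ is measurable and $|\varphi|\le1$.

**(C.3)** The $Z_i$ are independent.

**(C.3′)** The sequence $(Z_i)$ is strictly stationary. Its coefficient of absolute regularity $\beta(j)$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge j})$ and the product of its two marginals.

The proofs use neither the triangle inequality nor any symmetry of $d$ or $\varphi$. The noise may be heteroscedastic or absent. Throughout, $C$ denotes a constant that depends only on $m$ and may change from line to line.

## 3. Oracle inequalities

### 3.1. Independent observations

**Theorem 3.1.** *Assume (C.1)–(C.3) and $n\ge2m$. For $u>0$, put $\eta=(\log(nM)+u)/\sqrt n$. With probability at least $1-e^{-u}$,*
$$\big|CV_0(\theta)-CV_0^\circ-R(\theta)\big|\le C\big(\eta\sqrt{R(\theta)}+\eta^2\big)\quad\text{for all }\theta\in\Theta_0,\tag{3.1}$$
*and consequently*
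$$\|\widehat r_{\widehat\theta_0}-r\|\le\min_{\theta\in\Theta_0}\|\widehat r_\theta-r\|+C\,\frac{\log(nM)+u}{\sqrt n}.\tag{3.2}$$

The minimum in (3.2) is attained by an oracle that knows both $P$ and the sample. Squaring gives, for $0<\delta\le1$,
$$R(\widehat\theta_0)\le(1+\delta)\min_{\Theta_0}R+C\eta^2/\delta .$$

**Corollary 3.2.** *Assume (C.1)–(C.3), with $M$ at most polynomial in $n$. Almost surely,*
$$\|\widehat r_{\widehat\theta_0}-r\|=\min_{\Theta_0}\|\widehat r_\theta-r\|+O(\log n/\sqrt n).$$
*Hence $\widehat r_{\widehat\theta_0}$ is strongly consistent in $L_2$ whenever some sequence of candidates is. Moreover, $R(\widehat\theta_0)/\min R\to1$ almost surely on the event that $n\min R/\log^2n\to\infty$.*

**Remark 3.3.** No selection rule satisfies (3.2) with a remainder $o(n^{-1/2})$ for all distributions. Take $m=1$, $d\equiv0$ and Bernoulli($p$) responses independent of the covariates. Then $\widehat r_k$ is the mean of the first $k$ responses. By Le Cam's two-point bound, any estimator has error at least $1/(2\sqrt n)$ with probability at least $c>0$, for one of the values $p=1/2$ and $p=1/2+n^{-1/2}$. By Donsker's theorem, for small $\epsilon$ and large $n$, the centered partial sums change sign between $\epsilon n$ and $n-1$ with probability at least $1-c/2$. On that event the oracle error is at most $1/(\epsilon n)$.

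### 3.2. Absolutely regular observations

Put $\Lambda=\log(nM)$ and
$$\gamma_k=\min(1,g/k),\qquad \pi_k=\sqrt{g\gamma_k/n}\le g/\sqrt{nk}.$$

**Theorem 3.4.** *Assume (C.1), (C.2), (C.3′), $g\ge1$ and $n\ge12mg$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C(n\beta(g)/g+1/n)$ such that, for all $\theta=(d,k)\in\Theta_g$,*
$$\big|CV_g(\theta)-CV_g^\circ-R(\theta)\big|\le C\sqrt{\frac{g\Lambda R(\theta)}n}+C\Lambda^2\pi_k+\Xi.\tag{3.3}$$

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, the following hold.*

*(a) If $\beta(j)=O(j^{-a})$ for some $a>0$, and $g=\lceil n^{3/(2a+3)}\rceil$, then*
$$\mathbb E\Big[R(\widehat\theta_g)-\min_{\Theta_g}R\Big]=O\big(n^{-a/(2a+3)}\Lambda^2\big).$$

*(b) Let $\widetilde\theta$ minimize $CV_g(\theta)+\Lambda^3\pi_k$ over $\Theta_g$. For $n\ge n_0(m)$ and $0<\delta\le1$,*
$$R(\widetilde\theta)\le(1+\delta)\min_{\Theta_g}\big\{R(\theta)+2\Lambda^3\pi_k\big\}+\frac{Cg\Lambda}{\delta n}+C\,\Xi .$$

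Suppose that $M$ is polynomial in $n$. By (a), any polynomial mixing rate gives $R(\widehat\theta_g)/\min R\to1$ in probability, provided the oracle loss decays more slowly than every power of $n$. Logarithmic rates are typical for infinite-dimensional covariates [20].

Part (b) addresses faster rates. Under geometric mixing, take $g=\lceil\log^2n\rceil$. The penalty is then $O(\log^5n/\sqrt{nk})$, which is negligible against a variance of order $1/k$ whenever $k=o(n/\log^{10}n)$.

### 3.3. Deleting a single tuple

The criterion (6.1)–(6.2) of [4], which we call $CV^{\rm tup}$, computes the lists from the full sample. It removes only the term $\mathbf j=\mathbf i$ from $T_\varphi$ and $T_1$. For $m\ge2$, the responses being predicted still occur in the remaining terms.

**Proposition 3.6.** *Let the observations be i.i.d., with $X$ uniform on $[0,1]$, $d$ the usual distance, and $Y$ a symmetric sign independent of $X$. Let $m=2$ and $\varphi(y_1,y_2)=(y_1+y_2)/2$. Uniformly in $2\le k\le n$,*
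$$\mathbb ER(k)=\frac1{2k}+O\Big(\frac1n\Big),\qquad CV^{\rm tup}(k)=\frac12-\frac1{2k}+O\Big(\frac1{k^2}\Big)+O_{\mathbb P}\Big(\sqrt{\frac{\log n}n}\Big).$$
*If $k_{1,n}\to\infty$ and $k_{1,n}=o(\sqrt{n/\log n})$, then every minimizer $\widehat k$ of $CV^{\rm tup}$ over $[k_{1,n},k_{2,n}]$ satisfies $\widehat k/k_{1,n}\to1$ in probability.*

In this example the criterion selects the worst end of the range. This is compatible with the consistency asserted in [4], which holds for every choice within the range.

## 4. Some potential applications

### 4.1. Conditional U-processes

Let $\{\varphi_v\}$ be a jointly measurable family of real kernels bounded by one, and let $\Pi$ be a probability measure on a Polish index set. Taking $\mathbb H=L_2(\Pi)$ gives oracle inequalities for the whole conditional U-process, with the loss integrated over $v$. No entropy condition on the family is needed. This covers set-indexed statistics and conditional distribution functions.

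### 4.2. Discrimination problems

Suppose that $\varphi$ takes its values in the standard basis of $\mathbb R^L$. Then $r$ is the vector of class probabilities. The rule that selects the largest coordinate of $\widehat r$ has excess error probability at most $\sqrt2\,\|\widehat r-r\|$. For independent data, (3.2) bounds this quantity with both $k$ and the semi-metric chosen from the sample.

### 4.3. Time series prediction

Cut a stationary, absolutely regular process into curves $X_i$, and let $Y_i$ be a bounded function of the next curve. The errors need not be centered given all the covariates. Theorem 3.4 does not require them to be, so it applies to this prediction problem.

## 5. Concluding remarks

For independent data and bounded kernels, the geometry of the covariate space determines how well the best nearest neighbor estimator performs. It does not enter the bound on the cost of finding that estimator.

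Our results concern equal weights and the loss in $L_2(\mu^{\otimes m})$. They do not cover general weights $K(d/H_{n,k})$, the supremum norm, or a loss restricted to the diagonal of $\mathcal X^m$. Under dependence we have not removed the term $\Lambda^2\pi_k$ from (3.3), which is why Corollary 3.5(b) uses a penalty.

## 6. Mathematical developments

### 6.1. Preliminaries

We omit $\theta$ from the notation. If the lists in $N$ have $k$ elements, then
$$T_1(N)\ge k(k-1)\cdots(k-m+1)\ge k^m/C.$$
If the lists in $N$ and $N'$ have at most $k$ elements, then
$$|T_\varphi(N')-T_\varphi(N)|\le k^{m-1}\sum_b|N_b'\triangle N_b|,\tag{6.1}$$
and the same holds for $T_1$. For $|A'|\le B'$ and $B,c>0$, with $0/0=0$,
$$\Big|\frac{A'}{B'}-\frac AB\Big|\le\frac{|A'-cA|+|B'-cB|}{cB}.\tag{6.2}$$
It follows that replacing one observation changes $\widehat r_D(\mathbf x)$ by at most $C/k$. It also follows that, if $|D\setminus E|\ge k$,
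$$|\widehat r_{D\setminus E}(\mathbf x)-\widehat r_D(\mathbf x)|\le\frac Ck\Big|E\cap\bigcup_bN(x_b;D)\Big|.\tag{6.3}$$

We pass from the criterion to the loss one coordinate at a time. Put $J_m=[n]$. For $a=m,\dots,1$, draw $i_a$ uniformly from $J_a$ and put $J_{a-1}=J_a\setminus V(i_a)$. Let $Z_1^*,\dots,Z_m^*$ be independent draws from $P$. Write $\mathbb E^*$ for expectation over these indices and draws, with the data fixed.

For $0\le a\le m$, let $(\mathbf x,\mathbf y)$ be the covariates and responses of
$$(Z_1^*,\dots,Z_a^*,Z_{i_{a+1}},\dots,Z_{i_m}),$$
and set
$$A_a=\mathbb E^*|\widehat r_{J_a}(\mathbf x)-r(\mathbf x)|^2,\qquad B_a=\mathbb E^*\big\langle\varphi(\mathbf y)-r(\mathbf x),\ \widehat r_{J_a}(\mathbf x)-r(\mathbf x)\big\rangle .$$
For $g=0$, the tuple $\mathbf i$ is uniform on $\mathcal I_0$. For $g\ge1$, both its law and the uniform law on $\mathcal I_g$ are within $Cg/n$ of the uniform law on $[n]^m$ in total variation. Hence
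$$|CV_g-CV_g^\circ-(A_0-2B_0)|\le Cg/n,\qquad A_m=R,\qquad B_m=0.\tag{6.4}$$

When a position $a$ and the other arguments $x_b$, $b\ne a$, are fixed, we write
$$e_D(x)=(\widehat r_D-r)(x_1,\dots,x_{a-1},x,x_{a+1},\dots,x_m).$$
Note that $|e_D|\le2$.

### 6.2. Proof of Theorem 3.1

**Lemma 6.1.** *Let $\sigma$ be uniform on $\{-1,1\}^N$ and let $b\in\mathbb R^N$. Let $W$ be a real $N\times N$ matrix with zero diagonal and $\sum_j|W_{ij}|\le1$ for every $i$. There is an absolute constant $C_0$ such that, for $0<\lambda\le1/2$ and $t\ge1$,*
$$\mathbb P\Big(\langle\sigma,W\sigma+b\rangle>2\lambda|W\sigma+b|^2+\frac{C_0\,t\log(eN)}\lambda\Big)\le e^{-t}.$$

In the next two lemmas (C.3) holds, $J\subset[n]$, $|J|\ge k+1$ and $t\ge2+\log n$. The points $x_b$, $b\ne a$, are deterministic, and
$$S^2=\sum_{i\in J}|e_{J\setminus\{i\}}(X_i)|^2 .$$

**Lemma 6.2.** *Condition on $(X_i)_{i\in J}$. Let $\xi_i:\mathcal Y\to\mathbb H$ satisfy $|\xi_i|\le2$ and $\int\xi_i\,dP_{X_i}=0$. With probability at least $1-Cne^{-t}$,*
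$$\Big|\sum_{i\in J}\big\langle\xi_i(Y_i),e_{J\setminus\{i\}}(X_i)\big\rangle\Big|\le Ct(S+t).$$

**Lemma 6.3.** *With probability at least $1-Cne^{-t}$,*
$$\Big|S-\Big(|J|\int|e_J|^2\,d\mu\Big)^{1/2}\Big|\le Ct .$$

We now prove the theorem. Take $t=C_1(\log(nM)+u)$, with $C_1$ large depending on $m$, and fix $\theta$.

To compare $A_{a-1}$ with $A_a$, fix $Z_b^*$ for $b<a$ and $i_b$ for $b>a$. The observations $Z_{i_b}$, $b>a$, are independent of those indexed by $J_a$. Thus Lemma 6.3 applies conditionally on them, with $J=J_a$ and $|J|\ge n/2$.

By Fubini's theorem and Markov's inequality, outside an event of probability $Cn^2e^{-t}$, the choices for which its conclusion fails have $\mathbb E^*$-measure at most $1/n$. Minkowski's inequality then gives
$$\big|\sqrt{A_{a-1}}-\sqrt{A_a}\big|\le Ct/\sqrt n.$$
Summing over $a$,
$$\big|\sqrt{A_0}-\sqrt R\big|\le Ct/\sqrt n.\tag{6.5}$$

We bound $B_0$ directly. Let $\varphi_a(\mathbf x,\mathbf y)$ be obtained from $\varphi(\mathbf y)$ by integrating its first $a$ arguments against $P_{x_1},\dots,P_{x_a}$. Then
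$$\varphi(\mathbf y)-r(\mathbf x)=\sum_{a=1}^m(\varphi_{a-1}-\varphi_a)(\mathbf x,\mathbf y).$$
The $a$-th term is bounded by $2$ and has mean zero when $y_a$ is drawn from $P_{x_a}$.

For this term, fix all the indices $i_b$, $b\ne a$, and condition on their observations. Apply Lemma 6.2 to the sum over $i_a\in J=[n]\setminus\{i_b:b\ne a\}$. Averaging over the other indices as before, and using Jensen's inequality, we get
$$|B_0|\le C\big(t\sqrt{A_0/n}+t^2/n\big).\tag{6.6}$$

The union of the exceptional events over all $\theta$ has probability at most $Cn^3Me^{-t}\le e^{-u}$. Relations (6.4)–(6.6) give (3.1).

Write $\widehat R=R(\widehat\theta_0)$. By (3.1) and the minimality of $\widehat\theta_0$, every $\theta$ satisfies
$$\big(\sqrt{\widehat R}-C\eta/2\big)^2\le\big(\sqrt{R(\theta)}+C\eta/2\big)^2+2C\eta^2 .$$
This gives (3.2). Corollary 3.2 follows by taking $u=2\log n$ and applying the Borel–Cantelli lemma. ∎

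### 6.3. Proofs of Theorem 3.4 and Corollary 3.5

Write $\gamma=\gamma_k$, and note that $\gamma\ge\max(1/k,\,g/n)$.

For $0<p\le1/2$, put $k_p=\max(m,\,k-\lfloor pk\rfloor)$. Let $\widehat r^{\,p}_D$ be the estimator built on $D$ with $\min(k_p,|D|)$ neighbors. It is set to zero if $|D|<m$.

**Lemma 6.4.** *Fix the data, a point $\mathbf x$, and a set $D$ with $|D|\ge k$, partitioned into cells of at most $3g$ indices. Obtain $D'$ by deleting each cell independently with probability $p\le1/2$. Put $\Delta=|\widehat r^{\,p}_{D'}(\mathbf x)-\widehat r_D(\mathbf x)|$. Then, for $t\ge1$,*
$$\mathbb E\Delta\le Cp,\qquad\mathbb E\Delta^2\le Cp\gamma,\qquad\mathbb P\big(\Delta>C(\sqrt{p\gamma t}+\gamma t)\big)\le Ce^{-t}.$$

Fix $a$, the values $Z_b^*$ for $b<a$, and the indices $i_b$ for $b>a$. Put $J=J_a$. Insert $z=(x,y)$ in position $a$ to obtain a full tuple $(\mathbf x,\mathbf y)$. Let $F_D(z)$ be either
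$$|e_D(x)|^2\qquad\text{or}\qquad\langle\varphi(\mathbf y)-r(\mathbf x),e_D(x)\rangle .$$
Both are $4$-Lipschitz functions of $e_D(x)$ that vanish at zero. We write $PF=\int F\,dP$.

**Lemma 6.5.** *Under the assumptions of Theorem 3.4, there is a random variable $\Xi'\ge0$ with $\mathbb E\,\Xi'\le C(n\beta(g)/g+1/n)$ such that, for all $\theta\in\Theta_g$,*
$$\Big|\frac1{|J|}\sum_{i\in J}F_{J\setminus V(i)}(Z_i)-PF_J\Big|\le C\sqrt{\frac{g\Lambda\,P|e_J|^2}n}+C\Lambda^2\pi_k+\Xi'.$$

Apply $\mathbb E^*$ to this inequality and use Jensen's inequality. We obtain a variable $\Xi''$, independent of the choice of $\theta$ and with the same bound on its mean, such that
$$|A_{a-1}-A_a|+|B_{a-1}-B_a|\le C\sqrt{g\Lambda A_a/n}+C\Lambda^2\pi_k+\Xi''.\tag{6.7}$$
Since $\pi_k\ge g/n$, this implies $A_{a-1}\le2A_a+C\Lambda^2\pi_k+\Xi''$. Hence $A_a\le C(R+\Lambda^2\pi_k+\Xi'')$ for every $a$. Substitute this in (6.7), sum over $a$, and use (6.4). This proves (3.3).

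For Corollary 3.5(a), the bounds $R\le4$ and $\pi_k\le\sqrt{g/n}$ give
$$R(\widehat\theta_g)-\min R\le C\Lambda^2\sqrt{g/n}+2\,\Xi .$$
With the stated $g$, both $\sqrt{g/n}$ and $n\beta(g)/g$ are $O(n^{-a/(2a+3)})$.

For (b), the first term on the right of (3.3) is at most $\delta R/3+Cg\Lambda/(\delta n)$. For large $n$ the penalty dominates the second term. Thus, for every $\theta$,
$$(1-\delta/3)R(\widetilde\theta)\le(1+\delta/3)R(\theta)+2\Lambda^3\pi_k+\frac{Cg\Lambda}{\delta n}+2\,\Xi .$$
Finally, $(1+\delta/3)/(1-\delta/3)\le1+\delta$. ∎

### 6.4. Proof of Proposition 3.6

Here $r=0$. Given the covariates, $\widehat r(x_1,x_2)$ has variance $1/(2k)$ if the two lists are disjoint, and $O(1/k)$ in every case. The lists of two independent query points can meet only if fewer than $2k$ sample points lie between them. This has probability $O(k/n)$, which proves the first formula.

Let $N_i=N(X_i;[n])$, which contains $i$ almost surely. Let $\overline Y_i$ be the mean response over $N_i$, and put $u_i=Y_i-\overline Y_i$. The predictor used by $CV^{\rm tup}$ at $(i,j)$ differs from $(\overline Y_i+\overline Y_j)/2$ by
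$$O\big((1+|N_i\cap N_j|)/k^2\big).$$
On the line, each index belongs to at most $2k$ of the lists $N_i$. So the average of $|N_i\cap N_j|$ over pairs is $O(k^2/n)$, and
$$CV^{\rm tup}(k)=\frac1{2n}\sum_iu_i^2+\frac12\Big(\frac1n\sum_iu_i\Big)^2+O\Big(\frac1{k^2}+\frac1n\Big).$$
Given the covariates, $\mathbb Eu_i=0$ and $\mathbb Eu_i^2=1-1/k$. Changing one response changes each of $\sum u_i$ and $\sum u_i^2$ by $O(1)$. Lemma B.1 and a union bound over $k$ give the second formula.

Comparing the values at $\widehat k$ and $k_{1,n}$ yields $1/\widehat k\ge(1-o_{\mathbb P}(1))/k_{1,n}$, which is the last assertion. ∎

## A. Proofs of lemmas

### Proof of Lemma 6.1

*Step 1: a determinant bound.* Put
$$G=(I-\lambda W)^\top(I-\lambda W)+3\lambda^2W^\top W .$$
The eigenvalues $z_j$ of $\lambda W$ satisfy $|z_j|\le1/2$ and $\sum z_j=0$. In a suitable orthonormal basis of $\mathbb C^N$, the matrix $W$ is upper triangular. In that basis, $G$ is the Gram matrix of the columns of
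$$\begin{pmatrix}I-\lambda W\\ \sqrt3\,\lambda W\end{pmatrix}.$$
Column $j$ has the entries $1-z_j$ and $\sqrt3z_j$ in two rows where all earlier columns vanish. A Gram determinant is the product of the squared distances from each column to the span of the earlier ones. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\det G\ge\prod_j\big(1-2\operatorname{Re}z_j+4|z_j|^2\big)\ge\prod_je^{-2\operatorname{Re}z_j}=1.$$
For a positive definite matrix $\Gamma$, it follows that
$$\operatorname{tr}(G\Gamma)\ge N+\log\det(G\Gamma)\ge N+\log\det\Gamma .$$
Expanding $G$ gives
$$2\lambda\operatorname{tr}(W\Gamma)\le4\lambda^2\operatorname{tr}(W\Gamma W^\top)+\operatorname{tr}\Gamma-N-\log\det\Gamma.\tag{A.1}$$

*Step 2: conditioning on an event.* Let $E$ be any event with $\mathbb P(E)\ge e^{-t}$. Let $w$ and $\Sigma$ be the mean and covariance of $\sigma$ given $E$. By Jensen's inequality,
$$e^{|w|^2}\le e^t\,\mathbb Ee^{\langle w,\sigma\rangle}\le e^{t+|w|^2/2},$$
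so $|w|^2\le2t$. Integrating the tail bound of Lemma B.2 under the conditional law, and using this bound on $w$, we obtain for every symmetric $H$
$$\operatorname{tr}\big(H(\Sigma-I)\big)\le C\big(\sqrt t\,\|H\|_F+t\|H\|_{\rm op}\big).$$

Let $s_j$ be the eigenvalues of $\Sigma$. Put $\psi(x)=\min(|x|,x^2)$ and $Q=\sum_j\psi(s_j-1)$. Choose $H$ by truncating the eigenvalues of $\Sigma-I$ to $[-1,1]$. The last inequality gives $Q\le C(\sqrt{tQ}+t)$, and hence $Q\le Ct$.

*Step 3: conclusion.* Take $\Gamma=\Sigma+I/N$ in (A.1). For $s\ge1/N$,
$$s-1-\log s\le C\log(eN)\,\psi(s-1).$$
Since $\psi$ is $2$-Lipschitz, $\operatorname{tr}\Gamma-N-\log\det\Gamma\le Ct\log(eN)$. Also $\operatorname{tr}W=0$ and $\|W\|_F^2\le N$. Therefore
$$\operatorname{tr}(W\Sigma)\le2\lambda\operatorname{tr}(W\Sigma W^\top)+Ct\log(eN)/\lambda .$$
Add the inequality $\langle w,Ww+b\rangle\le2\lambda|Ww+b|^2+|w|^2/(8\lambda)$. The result is
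$$\mathbb E\big[\langle\sigma,W\sigma+b\rangle-2\lambda|W\sigma+b|^2\ \big|\ E\big]\le C_0\,t\log(eN)/\lambda$$
for an absolute constant $C_0$. The event in the lemma violates this inequality, so its probability is less than $e^{-t}$. ∎

### Proof of Lemma 6.2

Write $e_i=e_{J\setminus\{i\}}(X_i)$. Take independent $Y_i^+,Y_i^-$ with law $P_{X_i}$, and independent uniform signs $\sigma_i$. Realize $Y_i=Y_i^{\sigma_i}$ and put $Y_i'=Y_i^{-\sigma_i}$.

Given $(Y_i)$, Hoeffding's inequality bounds $|\sum\langle\xi_i(Y_i'),e_i\rangle|$ by $C\sqrt t\,S$, outside probability $2e^{-t}$. It remains to bound
$$\sum_{i\in J}\big\langle\xi_i(Y_i)-\xi_i(Y_i'),e_i\big\rangle=\sum_{i\in J}\sigma_i\langle\zeta_i,e_i\rangle,\qquad\zeta_i=\xi_i(Y_i^+)-\xi_i(Y_i^-).$$
Condition on all the $Y_i^\pm$. Then $|\zeta_i|\le4$, and $e_i$ does not depend on $\sigma_i$.

Let $J'$ be the union, over $b\ne a$, of the $k+1$ indices of $J$ nearest to $x_b$. Then $|J'|\le2mk$, and $J'$ contains every list $N(x_b;J\setminus\{i\})$ with $b\ne a$.

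*Indices outside $J'$.* Condition on the signs in $J'$. Each tuple in the average defining $e_i$ contains at most one index outside $J'$. So $e_i$ is affine in the remaining signs, and the norms of its coefficients sum to at most one. The vector
$$v=\big(\langle\zeta_i,e_i\rangle/4\big)_{i\in J\setminus J'}$$
therefore has the form $W\sigma+b$ of Lemma 6.1, and $|v|\le S\le2\sqrt n$.

Apply that lemma to $\pm v$ and to all dyadic $\lambda\in[1/(4\sqrt n),1/2]$. Choose $\lambda$ within a factor two of $\min(1/2,\,t/|v|)$. This bounds the sum over $J\setminus J'$ by $Ct(S+t)$, outside probability $Cne^{-t}$.

*Indices in $J'$.* Condition instead on the signs outside $J'$, and let $\bar e_i$ be the conditional mean of $e_i$. The functions $\sigma_i\langle\zeta_i,e_i-\bar e_i\rangle$ satisfy Lemma B.3 with $c=C/k$. By Markov's inequality with $q=t$, their sum is at most $Ct^2$ in absolute value, outside probability $e^{-t}$.

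By Lemma B.1 and boundedness, $|e_i-\bar e_i|\le C\sqrt{t/k}$ for all $i\in J'$, outside probability $ne^{-t}$. Hoeffding's inequality then gives, outside a further probability $2e^{-t}$,
$$\Big|\sum_{i\in J'}\sigma_i\langle\zeta_i,\bar e_i\rangle\Big|\le C\sqrt t\Big(\sum_{i\in J'}|\bar e_i|^2\Big)^{1/2}\le C\sqrt t\,(S+\sqrt t).$$
Adding the bounds proves the lemma. ∎

### Proof of Lemma 6.3

*Step 1: a ghost sample.* Take independent $Z_i^+,Z_i^-$ with law $P$, and independent uniform signs $\sigma_i$. Realize $Z_i=Z_i^{\sigma_i}$, put $Z_i'=Z_i^{-\sigma_i}$, and set
$$S'^2=\sum_{i\in J}|e_{J\setminus\{i\}}(X_i')|^2 .$$
Given $(Z_i)$, the summands are independent and lie in $[0,4]$. By Bernstein's inequality, outside probability $2e^{-t}$, the variable $S'$ is within $C\sqrt t$ of
$$\Big(\sum_i\int|e_{J\setminus\{i\}}|^2d\mu\Big)^{1/2}.$$
By (6.3), $\sum_i|e_{J\setminus\{i\}}(x)-e_J(x)|^2\le C$ for every $x$. It therefore suffices to show that $|S-S'|\le Ct$.

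Condition on all the $Z_i^\pm$. The vectors $u_i^\pm=e_{J\setminus\{i\}}(X_i^\pm)$ are functions of $(\sigma_j)_{j\ne i}$, and
$$S^2-S'^2=\sum_i\sigma_i|u_i^+|^2-\sum_i\sigma_i|u_i^-|^2,\qquad S^2+S'^2=\sum_i\big(|u_i^+|^2+|u_i^-|^2\big).\tag{A.2}$$
We treat $u_i=u_i^+$. The other sum is handled in the same way.

*Step 2: localization.* Let $K=\lceil4k+8t\rceil$. For each of the $m$ query points $x$ used by $u_i$, order the indices $j\in J\setminus\{i\}$ by $\min_\pm d(x,X_j^\pm)$, with ties broken by index. Retain the first $K$ of them, or all if there are fewer. Let $G_i$ be the union of the retained sets, and put $\tilde u_i=e_{G_i}(X_i^+)$.

If at least $k$ of the indices retained for $x$ select their nearer copy, then $N(x;J\setminus\{i\})\subset G_i$. Since
$$\mathbb P(\mathrm{Bin}(K,1/2)<k)\le e^{-K/8}\le e^{-t},$$
we have $u_i=\tilde u_i$ for all $i$, outside probability $mne^{-t}$.

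The vector $\tilde u_i$ depends on at most $mK$ signs, and each changes it by at most $C/k$. Let $\bar u_i$ be its mean. By Lemma B.1, outside probability $ne^{-t}$,
$$|\tilde u_i-\bar u_i|\le\rho:=C\min\big(1,\sqrt{Kt}/k\big)\quad\text{for all }i.$$
Considering $k\ge t$ and $k<t$ separately shows that $K\rho^2\le Ct$.

Put $h_i=|\bar u_i|^2\,\mathbb 1\{|\bar u_i|>2\rho\}$, which does not depend on the signs. If $|\bar u_i|>2\rho$, then $|\bar u_i|\le2|\tilde u_i|$. Otherwise $|\tilde u_i|\le3\rho$. In both cases
$$h_i\le8|\tilde u_i|,\qquad\big||\tilde u_i|^2-h_i\big|\le3\rho|\tilde u_i|.\tag{A.3}$$

*Step 3: coloring.* Join $i$ and $j$ if $j\in G_i$ or $i\in G_j$. A subgraph on $v$ vertices has at most $mKv$ edges, so it has a vertex of degree at most $2mK$. By induction, the graph has a proper coloring with $2mK+1$ colors.

Given the signs outside a color class, all the $\tilde u_i$ in that class are fixed. Hoeffding's inequality gives, outside probability $2e^{-t}$,
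$$\Big|\sum_{i\in\text{class}}\sigma_i(|\tilde u_i|^2-h_i)\Big|\le\Big(2t\sum_{i\in\text{class}}(|\tilde u_i|^2-h_i)^2\Big)^{1/2}.$$
There are at most $n$ nonempty classes. Sum over them by the Cauchy–Schwarz inequality, apply Hoeffding's inequality to $\sum\sigma_ih_i$, and use (A.3). Outside probability $Cne^{-t}$,
$$\Big|\sum_i\sigma_i|u_i|^2\Big|\le C\big(\sqrt{Kt}\,\rho+\sqrt t\big)\Big(\sum_i|u_i|^2\Big)^{1/2}\le Ct\Big(\sum_i|u_i|^2\Big)^{1/2}.$$
By (A.2), $|S^2-S'^2|\le Ct(S+S')$. Hence $|S-S'|\le Ct$. ∎

### Proof of Lemma 6.4

Let $N_b$ be the lists in $D$, let $N_b^\circ=N_b\cap D'$, and let $N_b'$ be the lists used by $\widehat r^{\,p}_{D'}$. Both $N_b^\circ$ and $N_b'$ are initial segments of the same ordering of $D'$. Hence
$$|N_b'\triangle N_b^\circ|\le\big||N_b^\circ|-k_p\big|.\tag{A.4}$$
In particular $|N_b'\triangle N_b|\le2|N_b\setminus D'|+pk$, whose mean is $3pk$. The first assertion follows from (6.1) and (6.2) with $c=1$.

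Let $n_s$ be the number of elements of $\bigcup_bN_b$ in cell $s$. Changing the status of that cell changes each of
$$k^{-m}T_\varphi(N^\circ),\qquad k^{-m}T_1(N^\circ),\qquad|N_b^\circ|/k$$
by at most $c_s=Cn_s/k$. We have $\max c_s\le C\gamma$ and $\sum c_s^2\le C\gamma$. By Lemma B.1, each of these quantities has variance at most $Cp\gamma$. Each also deviates from its mean by at most $C(\sqrt{p\gamma t}+\gamma t)$, outside probability $e^{-t}$.

It remains to locate the means. A tuple whose indices lie in distinct cells survives with probability $c=(1-p)^m$. There are at most $C\gamma k^m$ other tuples, and their survival probabilities are within $mp$ of $c$. Thus
$$|\mathbb ET_\varphi(N^\circ)-cT_\varphi(N)|\le Cp\gamma k^m,$$
and likewise for $T_1$. Also
$$\big|\mathbb E|N_b^\circ|-k_p\big|\le\min(pk,m)\le Ck\sqrt{p\gamma}.$$
Combine these bounds with (A.4) and (6.1), and apply (6.2) with $c=(1-p)^m\ge2^{-m}$. This proves the other two assertions. ∎

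### Proof of Lemma 6.5

Put $t=5\Lambda$. We bound the sum before dividing by $|J|\ge n/2$. Errors of order $g$ are harmless, because $g\le\sqrt{ng\gamma}=n\pi_k$.

*Step 1: cells.* Split the sum according to the block number $s$ modulo $3$, and fix one residue. The corresponding cells $E_s=I_{s-1}\cup I_s\cup I_{s+1}$ partition $[n]$. Call a nonempty cell *regular* if it is contained in $J$. At most $2m$ nonempty cells are not regular, and their middle blocks contribute $O(g)$. We discard those terms.

*Step 2: a random dyadic decomposition.* Give the cells independent labels $\omega_s$, uniform on $[0,1)$ and independent of the data. For a dyadic interval $Q$ of length $2^{-\ell}$, $\ell\ge1$, remove from $J$ all cells with labels in $Q$. Let $F^Q$ be the function $F$ computed on the remaining indices from the estimator $\widehat r^{\,p}$, with $p=2^{-\ell}$.

Put $F^{[0,1)}=0$ and $\Delta_Q=F^Q-F^{Q^+}$, where $Q^+$ is the parent of $Q$. Let $Q_\ell(s)$ be the interval of length $2^{-\ell}$ that contains $\omega_s$. Set
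$$L=\Big\lceil\log_2\sqrt{n/(g\gamma)}\Big\rceil\le\log_2(2n/g).$$
For $i$ in the middle block $I_s$ of a regular cell,
$$F_{J\setminus E_s}(Z_i)-PF_J=P(F_{J\setminus E_s}-F_J)+(\delta_{Z_i}-P)\big(F_{J\setminus E_s}-F^{Q_L(s)}\big)+\sum_{\ell=1}^L(\delta_{Z_i}-P)\Delta_{Q_\ell(s)}.\tag{A.5}$$
The left side does not involve the labels. We may therefore bound the right side in $\omega$-expectation, with the data fixed.

By (6.3), the first terms in (A.5) sum to $O(g)$. Given $\omega_s$, every other cell has its label in $Q_\ell(s)$ independently with probability $2^{-\ell}$. So Lemma 6.4 applies with $D=J\setminus E_s$. It shows that the second terms contribute at most $Cn2^{-L}\le C\sqrt{ng\gamma}$.

The same lemma and (6.3) give, for every $z=(x,y)$,
$$\mathbb E_\omega\Delta_{Q_1(s)}(z)^2\le C(|e_J(x)|^2+\gamma),\qquad\mathbb E_\omega\Delta_{Q_\ell(s)}(z)^2\le C2^{-\ell}\gamma\quad(\ell\ge2).\tag{A.6}$$
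Put $H_1=4$, and $H_\ell=C(\sqrt{2^{-\ell}\gamma t}+\gamma t)$ for $\ell\ge2$. Let $\bar\Delta_Q$ be $\Delta_Q$ truncated to $[-H_\ell,H_\ell]$. By the tail bound of Lemma 6.4, truncation changes the total by at most $CnLe^{-t}\le C$ in $\omega$-expectation.

*Step 3: concentration for fixed labels.* Fix the labels and an interval $Q$ of level $\ell\le\log_2(2n/g)$. Let $\nu_Q$ be the number of regular cells with labels in $Q$. Let $U_Q$ be the sum of $(\delta_{Z_i}-P)\bar\Delta_Q$ over their middle blocks.

For every $\theta$, the function $\bar\Delta_Q$ is determined by the observations outside these cells. Those observations include the $Z_{i_b}$, $b>a$, and occupy at most $\nu_Q+1$ intervals of indices. These intervals and the middle blocks are separated by gaps of at least $g$ indices.

Apply Lemma B.4 first to all the intervals, and then to the outside intervals alone. The joint law is within $3\nu_Q\beta(g)$, in total variation, of the law under which the middle blocks are independent of each other and of the outside observations.

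Under the latter law, condition on the outside observations. The block sums are centered, are bounded by $2gH_\ell$, and have variance at most $g^2P\Delta_Q^2$. Bernstein's inequality and a union bound over $\theta$ give
$$|U_Q|\le Cg\Big(\sqrt{t\,\nu_QP\Delta_Q^2}+tH_\ell\Big)\quad\text{for all }\theta.\tag{A.7}$$
Under the true law, the event $\Omega_Q$ on which (A.7) fails therefore has probability at most $2nMe^{-t}+3\nu_Q\beta(g)$.

On $\Omega_Q$ we use the trivial bound $|U_Q|\le Cg\nu_Q$. Define
$$\Xi'=\frac{Cg}n\,\mathbb E_\omega\sum_Q\nu_Q\mathbb 1_{\Omega_Q},$$
where the sum runs over all levels $\ell\le\log_2(2n/g)$ and over the three residues. At level $\ell$,
$$\mathbb E_\omega\sum_Q\nu_Q^2\le C\big(n/g+2^{-\ell}(n/g)^2\big).$$
Summing over the levels gives $\mathbb E\,\Xi'\le C(n\beta(g)/g+1/n)$.

*Step 4: summation.* At level $\ell$ we have $\sum_Q\nu_QP\Delta_Q^2=\sum_sP\Delta_{Q_\ell(s)}^2$, where $s$ runs over the regular cells. Sum the right side of (A.7) over the $2^\ell$ intervals, use the Cauchy–Schwarz inequality, and take $\omega$-expectations.

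By (A.6), level one contributes at most
$$C\sqrt{ngt\,(P|e_J|^2+\gamma)}+Cgt .$$
Levels $2,\dots,L$ contribute at most
$$CL\sqrt{ng\gamma t}+Cg\big(t^{3/2}\sqrt{2^L\gamma}+t^2\,2^L\gamma\big)\le Ct^2\sqrt{ng\gamma},$$
because $2^L\gamma\le2\sqrt{n\gamma/g}$ and $n\gamma\ge g$. Adding the three residues and dividing by $|J|$ proves the lemma. ∎

## B. Auxiliary results

We use the Hoeffding and Bernstein inequalities for independent sums in their usual forms [2].

**Lemma B.1.** *Let $f$ be a Hilbert-valued function of independent Bernoulli($p$) variables. Suppose that changing the $s$-th variable changes $f$ by at most $c_s$. Then $\mathbb E|f-\mathbb Ef|^2\le p\sum c_s^2$, and for $t\ge1$,*
$$\mathbb P\Big(|f-\mathbb Ef|>C\Big(\sqrt{pt\textstyle\sum c_s^2}+t\max c_s\Big)\Big)\le e^{-t}.$$

The martingale differences of $f$ are bounded by $c_s$ and have conditional second moments at most $pc_s^2$. This gives the first bound. The same is true of the real function $|f-\mathbb Ef|$, so Freedman's inequality [13] gives the second.

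**Lemma B.2** (Hanson–Wright inequality [24])**.** *For uniform signs $\sigma$, a symmetric matrix $H$ and $s>0$,*
$$\mathbb P\big(|\sigma^\top H\sigma-\operatorname{tr}H|>C(\sqrt s\,\|H\|_F+s\|H\|_{\rm op})\big)\le2e^{-s}.$$

**Lemma B.3** ([3, Theorem 4])**.** *Let $f_1,\dots,f_N$ be real functions of independent variables $\sigma_1,\dots,\sigma_N$. Suppose that $\mathbb E[f_i\mid\sigma_i]=0$ and $\mathbb E[f_i\mid(\sigma_j)_{j\ne i}]=0$. Suppose also that changing any $\sigma_j$ with $j\ne i$ changes $f_i$ by at most $c$. Then, for $q\ge2$,*
$$\Big\|\sum_if_i\Big\|_{L_q}\le12\sqrt2\,qNc\lceil\log_2N\rceil .$$

**Lemma B.4** ([11])**.** *Under (C.3′), consider $\nu$ intervals of indices at mutual distance at least $g$. The joint law of the corresponding blocks of observations is within $(\nu-1)\beta(g)$, in total variation, of the product of their laws.*
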